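# Computational Limits on the Memory Savings of Clustered Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustered approximation of an $n\times n$ matrix can use about $\sqrt n$ times less memory than an equally accurate truncated SVD. We ask how much of this saving an efficient clustering method can guarantee. Let $\Gamma$ be the largest fraction of $\|A\|_F^2$ captured by a clustered approximation with memory $M$, where the core matrix is stored densely, and let $\zeta>0$ be small. (1) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time method always captures $\Gamma^{2-\zeta}$ with memory $n^{1/2-\zeta}M$. At equal accuracy, the worst-case guarantee of the truncated SVD is therefore essentially the best possible. (2) In exact arithmetic, a polynomial time algorithm captures $\Gamma^2-o(1)$ with memory $n^{1/4+\zeta}M$. (3) If planted dense subhypergraphs are hard to detect below the log-density threshold, then no polynomial time method always captures a constant fraction with memory $n^{1/4-\zeta}M$, even when $\Gamma$ is close to one. Both lower bounds hold for adjacency matrices of simple graphs.

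**Key words.** clustered matrix approximation, low rank approximation, coclustering, memory usage, hardness of approximation

**AMS subject classifications.** 65F55, 15A23, 05C50, 68Q17, 68W25

## 1. Introduction

### 1.1. Motivation

Let $A\in\mathbb R^{m\times n}$ be nonzero, with $m\le n$. The framework of Savas and Dhillon [16] partitions the rows and the columns of $A$ and, after reordering, writes

$$A\approx \bar U\bar S\bar V^{\mathsf T},\qquad \bar U=\operatorname{diag}(U_1,\dots,U_r),\quad \bar V=\operatorname{diag}(V_1,\dots,V_c),\quad \bar S=\bar U^{\mathsf T}A\bar V .$$

Here $U_i\in\mathbb R^{m_i\times k_i}$ has $k_i\ge1$ orthonormal columns, and likewise for $V_j$. We call $P=\bar U\bar U^{\mathsf T}$, together with its partition, a *clustered projector*. It has $\operatorname{rank}P=\sum_i k_i$, and we put $\operatorname{size}P=\sum_i m_ik_i$. With $Q=\bar V\bar V^{\mathsf T}$, the approximation is $PAQ$. Its memory usage and its fit are

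$$\operatorname{mem}(P,Q)=\operatorname{size}P+\operatorname{size}Q+\operatorname{rank}P\cdot\operatorname{rank}Q,\qquad \operatorname{fit}(P,Q)=\frac{\|PAQ\|_F^2}{\|A\|_F^2}.$$

The relative error is $(1-\operatorname{fit})^{1/2}$. We count $\bar S$ as a dense matrix throughout. Exploiting symmetry, or diagonal matrices $S_{ii}$, changes the count by at most a constant factor. For an integer budget $M>m+n$, define

$$\Gamma(A,M)=\max\{\operatorname{fit}(P,Q):\operatorname{mem}(P,Q)\le M\}.$$

In [16] the partitions come from graph clustering software, and Remark 3.2 there suggests tuning the method by optimizing an objective such as total memory. We study how well this can be done when the partitions, the ranks, and the bases are all free.

**The truncated SVD as a baseline.** An approximation with memory $M$ has rank $k\le\sqrt M$. The rank-$k$ truncated SVD, which uses one cluster on each side, is at least as accurate. Its memory is at most $3nk\le3\sqrt n\,M$. Thus the fit $\Gamma(A,M)$ is always available with a memory factor $3\sqrt n$, without any clustering.

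*Example* 1.1. Let $A$ be block diagonal with $\sqrt n$ all-ones blocks of order $\sqrt n$. One constant vector per block represents $A$ exactly with memory $3n$. A truncated SVD with fit $1/2$ needs memory at least $n^{3/2}$. For $n=10^6$ these numbers are $3\cdot10^6$ and $10^9$.

In this example each vertex has one affiliation, and the right partition is obvious. When vertices have many affiliations, a partition with small memory can follow only a few of them at each vertex. The row and column partitions must then make compatible choices. This is the source of our main lower bound.

### 1.2. Contributions

Our first result says that the baseline cannot be improved by any power of $n$, even if a large loss of fit is accepted.

**Theorem 1.2.** *For every $0<\zeta<1/2$ there is a constant $\Gamma_0\in(0,1)$ for which the following problem is NP-hard under randomized reductions. Given the adjacency matrix $A$ of a simple graph on $n$ vertices and a budget $M$, distinguish between*

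$$\Gamma(A,M)\ge\Gamma_0\qquad\text{and}\qquad \Gamma(A,n^{1/2-\zeta}M)\le\tfrac12\Gamma_0^{2-\zeta}.$$

*Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm guarantees memory at most $n^{1/2-\zeta}M$ and fit at least $\Gamma(A,M)^{2-\zeta}-o(1)$.*

The constant $\Gamma_0$ is small. Small fits are common in this application: the relative errors of 87% and 94% in [16, section 4.4] correspond to fits of about 0.24 and 0.12.

The exponent 2 is where the barrier ends.

**Theorem 1.3.** *There is an absolute constant $a>0$ such that the following holds for $0<\zeta<1$ and $n\ge n_0(\zeta)$. Given any nonzero $A\in\mathbb R^{m\times n}$ with $m\le n$ and a budget $M$, a deterministic algorithm computes clustered projectors with*

$$\operatorname{mem}(P,Q)\le n^{1/4+\zeta}M,\qquad \operatorname{fit}(P,Q)\ge\Gamma(A,M)^2-n^{-a\zeta}.$$

*It uses $n^{O(1/\zeta)}$ exact real operations and symmetric eigendecompositions.*

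If $e$ is the optimal relative error for the budget $M$, the squared relative error of the output is thus at most $2e^2-e^4+o(1)$.

The last result shows that a further loss of fit does not lower the exponent $1/4$. It rests on an average-case assumption, stated in section 2.2.

**Theorem 1.4.** *Assume Hypothesis 2.2, and let $0<\zeta<1/4$. No randomized polynomial time algorithm does the following for every adjacency matrix $A$ of a simple graph and every $M$ with $\Gamma(A,M)\ge1-\zeta$: with probability at least $1/2$, output partitions and ranks that admit an approximation with memory at most $n^{1/4-\zeta}M$ and fit at least $\zeta$.*

With $\Gamma=\Gamma(A,M)$, the results can be summarized as follows.

| Guaranteed fit | Best exponent of $n$ in the memory factor | Method | Assumption for the lower bound |
|---|---|---|---|
| $\Gamma^{p}-o(1)$, fixed $1\le p<2$ | $1/2$ | truncated SVD | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
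| $\Gamma^{p}-o(1)$, fixed $p\ge2$ | $1/4$ | Algorithm 1 | Hypothesis 2.2 |

The lower bounds concern ordinary bit complexity. The algorithm is analyzed in exact arithmetic, like those in [16]. Its purpose is to locate the thresholds, and we do not propose it as a practical method.

### 1.3. Outline

Section 2 describes the two hard problems from which we reduce. Section 3 proves Theorems 1.2 and 1.4, and section 4 proves Theorem 1.3. Earlier work and the origins of our tools are discussed in section 5, and section 6 concludes.

### 1.4. Notation

We write $[d]=\{1,\dots,d\}$, $\mathbf 1$ for the all-ones vector, $P_H$ for the orthogonal projector onto a subspace $H$, and $\preceq$ for the positive semidefinite order. The distance from a vector to a list of subspaces is its distance to the nearest one. Families of vectors may contain repetitions. "With high probability" means with probability $1-o(1)$.

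## 2. Preliminaries

### 2.1. Unique games

A *unique game* consists of variables, an alphabet of labels, and a probability distribution on constraints. Each constraint involves two distinct variables and requires their labels to correspond under a given bijection. The *value* of the game is the largest probability with which a labeling satisfies a random constraint.

We use two published theorems.

**(T1)** The 2-to-2 games theorem [8, 12] implies the following. For every $\delta>0$ there is an $r$ such that it is NP-hard to distinguish bipartite unique games over $[r]$ of value at least $1/3$ from those of value at most $\delta$.

**(T2)** Let $x\in\mathbb Z_q^r$ be uniform. Obtain $y$ by independently keeping each coordinate of $x$ with probability $\rho\in(0,1)$ and resampling it otherwise. For $g:\mathbb Z_q^r\to[0,1]$, let $\operatorname{Inf}_i^D(g)$ be the sum of $|\hat g(z)|^2$ over the frequencies $z$ with $z_i\ne0$ and at most $D$ nonzero entries. For all $q,\rho$, and $\varepsilon>0$ there are $D,\tau>0$, independent of $r$, such that

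$$\mathbb Eg=1/q\quad\text{and}\quad\max_i\operatorname{Inf}^D_i(g)\le\tau\qquad\Longrightarrow\qquad \mathbb E\,g(x)g(y)\le q^{-2/(1+\rho)}+\varepsilon .$$

This is [14, Thm. 4.4], with the Gaussian noise stability bounded by hypercontractivity.

The next statement is the reduction of Khot, Kindler, Mossel, and O'Donnell [11], started from (T1). We include the argument to show that the Unique Games Conjecture is not needed.

**Proposition 2.1.** *For every $q\ge2$ and rational $\rho\in(0,1)$, it is NP-hard to distinguish unique games with $q$ labels of value at least $\rho/9$ from those of value at most $2q^{1-2/(1+\rho)}$.*

*Proof.* Take $D,\tau$ from (T2) with $\varepsilon=\frac12q^{-2/(1+\rho)}$, and take a game from (T1) with $\delta<\tau^2/(8qD)$. For an edge $uv$, let $\pi$ map the labels of the right vertex $v$ to those of $u$.

A labeling of the new game gives each right vertex two functions $f_v,f_v':\mathbb Z_q^r\to\mathbb Z_q$ satisfying $f(x+a\mathbf 1)=f(x)+a$. The variables are their values on $\{x:x_1=0\}$. To draw a constraint, choose $u$ from its marginal distribution, two independent edges $uv,uv'$ at $u$, and $x,y$ as in (T2). Require that $f_v(x\circ\pi)=f'_{v'}(y\circ\pi')$.

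Suppose that a labeling $\ell$ of the old game has value at least $1/3$, and put $f_v(x)=f_v'(x)=x_{\ell(v)}$. By Jensen's inequality, both edges are satisfied with probability at least $1/9$. The new value is therefore at least $\rho/9$.

Conversely, let $g_u(x)=\Pr_v[f_v(x\circ\pi)=0]$, and define $g_u'$ similarly. These functions have mean $1/q$. By shift invariance, the labeling has value $q\,\mathbb E\,g_u(x)g'_u(y)$. Suppose that this exceeds $2q^{1-2/(1+\rho)}$. The bilinear form is positive semidefinite, so we may assume that the same holds with $g'=g$.

Always $q\,\mathbb E_{x,y}g_u(x)g_u(y)\le1$. Hence (T2) shows that, with probability at least $1/(2q)$ over $u$, some $i$ has $\operatorname{Inf}_i^D(g_u)>\tau$. Give $u$ this label. Influences are convex and at most 1, so for a fraction at least $\tau/2$ of the edges at $u$, the indicator of $f_v=0$ has influence at least $\tau/2$ at $\pi^{-1}(i)$. Its influences sum to at most $D$, so it has at most $2D/\tau$ such coordinates. Labeling $v$ with a random one gives expected value at least $\tau^2/(8qD)>\delta$. ∎

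### 2.2. Planted dense subhypergraphs

Fix an integer $t\ge2$ and rational numbers $0<\alpha<\beta<t-1$ and $0<\theta<1/2$. In the *null model*, each $t$-subset of $[d]$ is an edge independently with probability $d^{-\beta}$. In the *planted model*, a set $Z$ first receives each element of $[d]$ independently with probability $d^{\theta-1}$. The edge probability is then raised to $d^{-\alpha}$ for subsets of $Z$.

**Hypothesis 2.2.** *For all such parameters with $\alpha>\beta\theta$, the acceptance probabilities of any randomized polynomial time test under the two models differ by $o(1)$ as $d\to\infty$.*

This is the planted form of the hypergraph Dense versus Random conjecture [5]. Dhawan, Mao, and Wein [7, Thm. 2.2] proved that, in exactly this range, no polynomial of degree $d^{o(1)}$ even weakly separates the two models. The hypothesis is unproved, and we use it only for Theorem 1.4.

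## 3. Lower bounds on memory usage

### 3.1. Affiliation matrices

An *affiliation matrix* is a 0/1 matrix $X$ with $n$ rows and exactly $t$ ones in each row. We call its columns *attributes* and regard each row as a set of attributes. The following lemma replaces arbitrary cluster bases by short lists of attributes.

**Lemma 3.1.** *Let $P$ be a clustered projector with cluster sizes $m_i$ and ranks $k_i$, and let $\omega\ge1$. Let $W_i$ be the set of attributes that occur in more than $m_i/(\omega k_i)$ rows of cluster $i$. Obtain $X_P$ from $X$ by keeping, in the rows of cluster $i$, only the ones in the columns $W_i$. Then*

$$|W_i|\le t\omega k_i,\qquad \|P(X-X_P)\|_F^2\le \frac{tn}{\omega},\qquad \|PX\|_F^2\le\|X_P\|_F^2+\frac{tn}{\omega}.$$

*Proof.* Cluster $i$ contains $tm_i$ ones, which gives the first bound. The block $Y_i$ of $X-X_P$ has row sums at most $t$ and column sums at most $m_i/(\omega k_i)$. Hence

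$$\|U_i^{\mathsf T}Y_i\|_F^2\le k_i\|Y_i\|_2^2\le tm_i/\omega ,$$

and summation gives the second bound. The third follows because, within a cluster, $X_P$ and $X-X_P$ occupy disjoint columns. ∎

The sets $W_i$ depend only on the partition and the ranks. To control all possible sets at once, we use a union bound.

**Lemma 3.2.** *Let $\mathcal W$ be a family of nonempty subsets of a set of size $b$. For $W\in\mathcal W$, let $N_W$ be a sum of independent 0/1 variables with $\mathbb EN_W\le b^{-2}$. Then, with probability $1-O(1/b)$, we have $N_W<|W|$ for all $W\in\mathcal W$.*

*Proof.* We have $\Pr[N_W\ge j]\le(\mathbb EN_W)^j\le b^{-2j}$, and there are at most $b^j$ sets of size $j$. ∎

### 3.2. The square root barrier

#### 3.2.1. Construction

Fix $\zeta$ and put $h=\lceil10/\zeta\rceil$. Take a unique game with $\nu$ variables and a constant number $q$ of labels. Asymptotic notation refers to $\nu\to\infty$, and unused variables may be added to make $\nu$ large.

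Let $F_{ul,vl'}$ be half the total weight of the constraints between $u$ and $v$ that are satisfied by the labels $l$ and $l'$. The matrix $F$ is symmetric and vanishes when $u=v$. Its row sums are at most 1, and its entries sum to $q$. A labeling $\ell$ has value $\sum_{u,v}F_{u\ell(u),v\ell(v)}$. Set

$$g=\nu^2,\qquad d=\nu^{\lceil20/\zeta\rceil},\qquad n=\nu d^2,\qquad M=3\nu^2d^2 .$$

In particular, $\nu\le d^{\zeta/20}$. The attributes are the triples $(u,l,j)\in[\nu]\times[q]\times[d]$. We construct three matrices.

1. The affiliation matrix $X$ has $d^2$ rows for each variable $u$. Such a row receives one attribute $(u,l,j)$ for every $l\in[q]$, with all indices $j$ independent and uniform. Thus $t=q$.
2. The symmetric 0/1 matrix $C$ joins the attributes $(u,l,j)$ and $(v,l',j')$ with probability $gF_{ul,vl'}/d$, independently for all unordered pairs and independently of $X$.
3. Put $A_0=XCX^{\mathsf T}$, and obtain $A$ by replacing each positive entry of $A_0$ by 1.

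The matrix $A$ is symmetric with zero diagonal, so it is the adjacency matrix of a simple graph.

#### 3.2.2. Analysis

For a vector $f$ indexed by attributes, put $\bar f_{ul}=d^{-1}\sum_jf_{(u,l,j)}$.

**Lemma 3.3.** *With high probability, the following statements hold.*

(a) *Every column sum of $X$ is $(1+o(1))d$. Moreover, $\|X\|_2^2\le2qd$ and $\|C\|_2\le2g$.*

(b) *$f^{\mathsf T}Cf'=gd\,(\bar f^{\mathsf T}F\bar f'+o(1))$, uniformly over vectors $f,f'$ with entries in $[0,1]$.*

(c) *The sum of $z(z-1)$ over all entries $z$ of $A_0$ is $o(gd^3)$.*

(d) *For every set $W$ of at most $qd^{1-\zeta/2}$ attributes, at most $|W|$ rows have $h$ or more attributes in $W$.*

*Proof.* (a) The column sums of $X$ have mean $d$, and the row sums of $C$ have mean at most $g$. Apply Chernoff's bound, a union bound, and the inequality $\|Y\|_2^2\le\|Y\|_1\|Y\|_\infty$.

(b) By bilinearity it suffices to treat 0/1 vectors. For these, $f^{\mathsf T}Cf'$ is a sum of independent variables in $[0,2]$ with mean $gd\,\bar f^{\mathsf T}F\bar f'\le qgd$. A deviation of $\nu^{-1/4}gd$ has probability $\exp(-\Omega(\nu^{3/2}d))$. There are only $4^{\nu qd}$ pairs of vectors.

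(c) Condition on $X$. An entry of $A_0$ between two rows of the same variable is zero. Any other entry is a sum of $q^2$ independent 0/1 variables with means at most $g/d$. The sum in (c) therefore has expectation at most $n^2q^4g^2/d^2=O(\nu^4gd^2)$. Apply Markov's inequality.

(d) The expected number of such rows is at most $\nu d^2\binom qh(qd^{-\zeta/2})^h=O(\nu d^{-3})$. This is less than $(\nu qd)^{-2}$, so Lemma 3.2 applies. ∎

**Proposition 3.4.** *Let $\mathrm{val}$ be the value of the game. If* (a)–(d) *hold, then*

$$\Gamma(A,M)\ge\frac{\mathrm{val}}q-o(1),\qquad \Gamma(A,n^{1/2-\zeta}M)\le\frac{4h^2\,\mathrm{val}}q+o(1).$$

*Proof.* By (a) and (b), the entries of $A_0$ sum to $(q+o(1))gd^3$. Together with (c), this gives

$$\|A\|_F^2=(q+o(1))gd^3,\qquad\|A-A_0\|_F^2=o(gd^3).\tag{3.1}$$

For the first inequality, let $\ell$ be an optimal labeling. Cluster the rows of each variable $u$ by their attribute $(u,\ell(u),j)$, and use the constant unit vector in each cluster. The resulting projector has $\operatorname{mem}(P,P)=2n+\nu^2d^2\le M$.

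If $C$ joins the attributes of two clusters, the corresponding block of $A$ is all ones. It is reproduced exactly and contributes $(1+o(1))d^2$ to $\|PAP\|_F^2$. By (b), there are $(\mathrm{val}+o(1))gd$ such blocks. This proves the first inequality.

For the second, let $P,Q$ have memory at most

$$n^{1/2-\zeta}M\le3\nu^{5/2}d^{3-2\zeta}\le d^{3-\zeta}.$$

By (3.1), it suffices to show that $\|PA_0Q\|_F^2\le(4h^2\,\mathrm{val}+o(1))gd^3$. There are four steps.

1. *Neither rank is large.* If one of the ranks is at most $d^{1-\zeta/2}$, then by (a),
$$\|PA_0Q\|_F^2\le d^{1-\zeta/2}(4qgd)^2=o(gd^3),$$
and we are done. Otherwise both ranks are at most $d^{2-\zeta/2}$, because their product is at most $d^{3-\zeta}$.

2. *Only the listed attributes contribute.* Apply Lemma 3.1 to $P$ and $Q$ with $\omega=d^{\zeta/4}$, and write
$$PA_0Q=PX_PCX_Q^{\mathsf T}Q+P(X-X_P)CX^{\mathsf T}Q+PX_PC(X-X_Q)^{\mathsf T}Q .$$
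Since $0\le X_P\le X$ entrywise, $\|X_P\|_2\le\|X\|_2$. Each of the last two terms thus has squared norm at most
$$(qn/\omega)(2g)^2(2qd)=O(\nu^3/\omega)\,gd^3=o(gd^3).$$
The entries of $X_PCX_Q^{\mathsf T}$ are nonnegative integers bounded by those of $A_0$. By (c), its squared norm exceeds the sum of its entries by $o(gd^3)$. Let $d'$ be the largest column sum of $X$, and put $f=X_P^{\mathsf T}\mathbf 1/d'$ and $f'=X_Q^{\mathsf T}\mathbf 1/d'$. Then (b) gives
$$\|PA_0Q\|_F^2\le(\bar f^{\mathsf T}F\bar f'+o(1))\,gd^3.\tag{3.2}$$

3. *Almost every row has fewer than $h$ listed attributes.* Since $\operatorname{size}P\le d^{3-\zeta}$, at most $d^{2-\zeta/4}$ rows lie in clusters with $k_i>d^{1-3\zeta/4}$. All other clusters have $|W_i|\le qd^{1-\zeta/2}$. By (d), they contain at most
$$\sum_i|W_i|\le q\omega\operatorname{rank}P\le qd^{2-\zeta/4}$$
rows in which $X_P$ has $h$ or more ones. Thus all but $o(d^2)$ rows of $X_P$ have at most $h-1$ ones. It follows that $\sum_l\bar f_{ul}\le h$ for every $u$. The same holds for $\bar f'$.

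4. *The lists yield a labeling.* Label the variables independently, giving $u$ the label $l$ with probability at least $(\bar f_{ul}+\bar f'_{ul})/(2h)$. This is possible by step 3. The expected value is at least $\bar f^{\mathsf T}F\bar f'/(4h^2)$. Hence $\bar f^{\mathsf T}F\bar f'\le4h^2\,\mathrm{val}$, and (3.2) completes the proof. ∎

*Proof of Theorem* 1.2. Choose a rational $0<\rho\le\zeta/4$, and apply the construction to the games of Proposition 2.1. It takes randomized polynomial time. Put $\Gamma_0=\rho/(10q)$.

If the game has value at least $\rho/9$, then $\Gamma(A,M)\ge\Gamma_0$ with high probability. If it has value at most $2q^{1-2/(1+\rho)}$, then with high probability

$$\Gamma(A,n^{1/2-\zeta}M)\le9h^2q^{-2/(1+\rho)}\le9h^2q^{-2+\zeta/2}.$$

Neither $h$ nor $\rho$ depends on $q$. For a sufficiently large constant $q$, the right side is therefore at most $\frac12\Gamma_0^{2-\zeta}$. An algorithm with the guarantee in the theorem would distinguish the two cases through the fit of its output. ∎

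*Remark* 3.5. The good approximation above uses a single partition and one constant vector per cluster. The approximations ruled out may use different row and column partitions, unequal cluster sizes and ranks, and arbitrary real bases.

### 3.3. The fourth root barrier

Hypothesis 2.2 concerns one small planted set, whereas Theorem 1.4 needs a matrix almost all of whose rows lie in good clusters. We therefore add many planted sets of our own. An algorithm that sees only the union cannot treat the original set differently from the others.

#### 3.3.1. Construction

Decreasing $\zeta$ strengthens the theorem, so we take $\zeta$ rational. Put

$$\xi=\zeta/5,\qquad h_0=\lceil4/\zeta\rceil,\qquad h=40h_0,\qquad t=\lceil4h/\zeta\rceil,$$

$$\theta=\tfrac12-\xi,\qquad\beta=t-\tfrac32,\qquad\alpha=t\theta-\tfrac34+2\xi .$$

Then $0<\alpha<\beta<t-1$ and $\alpha-\beta\theta=\xi/2>0$, so Hypothesis 2.2 applies. We let $d\to\infty$ through powers of two for which the probabilities in section 2.2 are rational. Write

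$$k=d^{\theta},\qquad s=k^td^{-\alpha}=d^{3/4-2\xi},\qquad c=\lceil d^{3/4+3\xi}\rceil .$$

Note that $k<s<k^2$ and $cs\sim d^{3/2+\xi}$.

Define $p\sim d^{-\alpha}$ by $(1-p)(1-d^{-\beta})=1-d^{-\alpha}$. A *community* $(Z_j,\mathcal E_j)$ consists of a random set $Z_j$, drawn as in section 2.2, and a family $\mathcal E_j$ that contains each $t$-subset of $Z_j$ independently with probability $p$. The planted model is the union of a null hypergraph $\mathcal E_0$ and an independent community $\mathcal E_1$.

Given an input hypergraph $\mathcal G$, draw independent communities $\mathcal E_2,\dots,\mathcal E_c$ and put $\mathcal E=\mathcal G\cup\mathcal E_2\cup\dots\cup\mathcal E_c$. Let the affiliation matrix $X$ contain $\lceil\sqrt d\rceil$ copies of each member of $\mathcal E$, in lexicographic order. Let $A$ join two distinct rows when they share an attribute, and set $M=\lceil5d^{5/2+4\xi}\rceil$.

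#### 3.3.2. Analysis

**Lemma 3.6.** *In the planted model, the following statements hold with high probability.*

(a) *The families $\mathcal E_0,\dots,\mathcal E_c$ are disjoint, and $|\mathcal E_0|=O(d^{3/2})$. Uniformly for $j\ge1$, we have $|Z_j|\sim k$ and $|\mathcal E_j|\sim s/t!$. Hence $|\mathcal E|\sim d^{3/2+\xi}/t!$ and $n\sim d^{2+\xi}/t!$.*

(b) *Uniformly over all orthogonal projectors $P$,*
$$\frac{\|PA\|_F^2}{\|A\|_F^2}=\frac{\|PX\|_F^2}{tn}+o(1).$$

(c) *$\Gamma(A,M)=1-o(1)$.*

*Proof.* (a) The expected number of sets that occur in two families is $O((cs)^2d^{-t})=o(1)$. The other claims follow from Chernoff's bound.

(b) Let $Y_{uv}$ count the pairs $(j,e)$ with $0\le j\le c$, $e\in\mathcal E_j$, and $u,v\in e$. The mean $\lambda=\mathbb EY_{vv}$ is of order $cs/d$.

Given $v\in Z_j$, an event of probability $k/d$, the degree of $v$ in $\mathcal E_j$ has second moment $O((s/k)^2)$. Thus $\operatorname{Var}Y_{vv}=O(\lambda s/k+\sqrt d)=o(\lambda^2)$. Given distinct $u,v\in Z_j$, an event of probability $(k/d)^2$, their codegree in $\mathcal E_j$ has first and second moments $O(s/k^2)$. Including $\mathcal E_0$, we obtain $\mathbb EY_{uv}^2=O(cs/d^2)$. Therefore $\mathbb E\|Y-\lambda I\|_F^2=o(d\lambda^2)$.

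By (a) and Markov's inequality, with high probability

$$X^{\mathsf T}X=\lambda'I+E,\qquad \lambda'=\lceil\sqrt d\rceil\lambda,\qquad\|E\|_F^2=o(d\lambda'^2).$$

Taking traces gives $tn\sim d\lambda'$. Since $\|X^{\mathsf T}PX\|_F\le\|X^{\mathsf T}X\|_F$,

$$\|PXX^{\mathsf T}\|_F^2=\operatorname{tr}(X^{\mathsf T}PX\,X^{\mathsf T}X)=\lambda'\|PX\|_F^2+o(d\lambda'^2).$$

The matrices $A$ and $XX^{\mathsf T}$ differ only at pairs of rows with two or more common attributes, and there by at most $t$. There are at most $\|E\|_F^2$ such pairs. Hence $\|A-XX^{\mathsf T}\|_F^2=o(d\lambda'^2)$, and (b) follows.

(c) For $j\ge1$, make the rows from $\mathcal E_j$ one cluster, with a basis for the column space of its block of $X$. This has dimension at most $|Z_j|\le2k$. Put the $o(n)$ remaining rows in one cluster of rank one. Then

$$\operatorname{mem}(P,P)\le4kn+(2ck+1)^2\le M,\qquad \|PX\|_F^2=(1-o(1))tn .$$

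By (b) and the symmetry of $A$, we have $\|A-PAP\|_F\le2\|A-PA\|_F=o(\|A\|_F)$. ∎

Say that $W\subseteq[d]$ *locates* community $j\ge1$ if $|W\cap Z_j|\ge kd^{-4/h}$.

**Lemma 3.7.** *In the planted model, the following statements hold with high probability.*

(a) *For every $W$, the communities not located by $W$ have in total at most $|W|$ edges $e$ with $|e\cap W|\ge h$.*

(b) *For every $W'\subseteq Z_1$ with $|W'|\ge kd^{-4/h}$, at least $t|W'|$ edges $e\in\mathcal E_1$ have $|e\cap W'|\ge h_0$.*

*Proof.* Condition on sets $Z_j$ with sizes in $[k/2,2k]$. All edges are then independent.

The count in (a) has mean at most $c(kd^{-4/h})^h(2k)^{t-h}p=O(cs\,d^{-4})$. This is less than $d^{-2}$, so Lemma 3.2 applies.

The count in (b) has mean $\Omega(|W'|^{h_0}k^{t-h_0}p)=\Omega(sd^{-1/10})$, which is $\Omega(kd^{1/10})$ because $\xi<1/20$. Apply Chernoff's bound and a union bound over at most $2^{2k}$ sets $W'$. ∎

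*Proof of Theorem* 1.4. Suppose that such an algorithm exists. We use it to test $\mathcal G$.

Run it on $A$ and $M$. Of its two partitions, take one with the smaller total rank, and compute the sets $W_i$ of Lemma 3.1 with $\omega=t$. Call a set *small* if it has at most $d^{1-\zeta}$ elements. For each small $W_i$, start with $W=W_i$ and repeatedly delete an element that lies in fewer than $t$ edges $e\in\mathcal G$ with $|e\cap W|\ge h_0$. Accept if one of these processes ends at a nonempty set.

*Null model.* If the test accepts, some nonempty small set $W$ has at least $|W|$ edges $e\in\mathcal G$ with $|e\cap W|\ge h_0$. For a fixed small set, the expected number of such edges is at most

$$|W|^{h_0}d^{t-h_0-\beta}\le d^{3/2-\zeta h_0}\le d^{-2}.$$

By Lemma 3.2, the test accepts with probability $o(1)$.

*Planted model.* With probability at least $1/2-o(1)$, Lemmas 3.6 and 3.7 apply and the algorithm succeeds. The memory of its output is then at most

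$$n^{1/4-\zeta}M=O(d^{3+17\xi/4-2\zeta}),$$

which is less than $d^{3-\zeta}$. Since $A$ is symmetric, the chosen partition carries a projector $P$ with

$$\operatorname{size}P\le d^{3-\zeta},\qquad\operatorname{rank}P\le d^{3/2},\qquad\|PA\|_F^2\ge\zeta\|A\|_F^2 .$$

Lemmas 3.1 and 3.6(b) give $\|X_P\|_F^2\ge(\zeta t-1-o(1))n$. Hence a fraction at least $\zeta-h/t-o(1)\ge3\zeta/4-o(1)$ of the rows of $X_P$ have $h$ or more ones.

If $W_i$ is not small, then $k_i>d^{1-\zeta}/t^2$. Such clusters contain at most $t^2d^2=o(n)$ rows in total. Only $o(n)$ rows come from $\mathcal E_0$. Therefore at least $(3\zeta/4-o(1))|\mathcal E|$ community edges have $h$ or more elements in some small $W_i$.

By Lemma 3.7(a), at most $\sum_i|W_i|\le t^2d^{3/2}=o(|\mathcal E|)$ of these edges belong to communities that no small $W_i$ locates. The communities have asymptotically equal numbers of edges, so at least $\zeta c/2$ of them are located by a small $W_i$.

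The communities are independent and identically distributed, and the sets $W_i$ depend only on $\mathcal E$ and the algorithm's random bits. By symmetry, community 1 is located by a small $W_i$ with probability at least $\zeta/4-o(1)$.

Suppose that this happens and that Lemma 3.7(b) holds, and put $W'=W_i\cap Z_1$. The deletion process started at $W'$ loses fewer than $t$ qualifying edges at each step, so it ends at a nonempty set $W''$. No element of $W''$ can be deleted while the current set contains $W''$. The process started at $W_i$ therefore also ends at a nonempty set.

The test thus accepts with probability at least $\zeta/4-o(1)$, contrary to Hypothesis 2.2. ∎

## 4. Clustered approximation with a fourth root memory factor

Fix $0<\gamma\le1/20$, and let $n$ be sufficiently large in terms of $\gamma$. The constants in $O(\gamma)$ are absolute. Write $M=n^{1+\mu}$, so that $\mu\ge0$. For $n^{-3/4}M\le K\le n$, define

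$$\phi(K)=\max\{4\kappa u:\ \kappa\ge\mu,\ u\ge0,\ \kappa+u=\log_nK-\tfrac14\}.$$

### 4.1. Algorithm

We use a routine that clusters one side of a matrix. It is constructed in section 4.3.

**Proposition 4.1.** *Let $B$ have at most $n$ rows and at most $n$ columns, and let $K$ be an integer with $n^{-3/4}M\le K\le n$. In $n^{O(1/\gamma)}$ operations one can compute a clustered projector $P'=\mathrm{Rows}(B,K)$ with*

$$\operatorname{size}P'\le n^{1/4+O(\gamma)}M,\qquad\operatorname{rank}P'\le n^{\phi(K)+O(\gamma)}K,$$

*such that every clustered projector $P$ with $\operatorname{size}P\le M$ and $\operatorname{rank}P\le K$ satisfies*

$$\|P'B\|_F^2\ge\|PB\|_F^2-n^{-\gamma/2}\|B\|_F^2 .$$

Applying this routine separately to $A$ and $A^{\mathsf T}$ is not enough, because the two projectors may capture unrelated parts of $A$. Algorithm 1 instead produces many row projectors, each aimed at what the earlier ones have missed. One of them will be compatible with the unknown optimal column projector.

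---

**Algorithm 1.** Clustered approximation for a memory budget.

**Input:** $A$, $M$, $\gamma$. **Output:** clustered projectors $P,Q$.

1. Set $\sigma=n^{-\gamma/6}$ and $J=\lceil\sigma^{-6}\rceil$.
2. Record the truncated SVD of rank $\min(m,\lfloor n^{-3/4}M\rfloor)$ as a candidate.
3. For all integers $K_1,K_2\in[n^{-3/4}M,\,n]$ with $K_1K_2\le M$, and all multiples $\lambda\in(0,1]$ of $\sigma$, set $Y_0=0$. For $j=0,\dots,J-1$:
   - compute $B_j=(Y_j+\lambda I)^{-1}A$ and $P_j=\mathrm{Rows}(B_j,K_1)$;
   - compute $Q_j=\mathrm{Rows}((P_jA)^{\mathsf T},K_2)$ and record the candidate $(P_j,Q_j)$;
   - set $Y_{j+1}=(1-\sigma^4)Y_j+\sigma^4P_j$.
4. Return the candidate with the largest fit.

---

### 4.2. Analysis and error bounds

*Proof of Theorem* 1.3. *Memory.* The truncated SVD in step 2 uses memory at most $3n^{1/4}M$. For a pair $K_1,K_2$ in step 3, let $(\kappa_i,u_i)$ attain $\phi(K_i)$. The condition $K_1K_2\le M$ gives $\kappa_1+\kappa_2+u_1+u_2\le\frac12+\mu$. Since $\kappa_i\ge\mu$, we have $\max_i\kappa_i+u_1+u_2\le\frac12$. Therefore

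$$\phi(K_1)+\phi(K_2)\le4\,(\max_i\kappa_i)(u_1+u_2)\le\tfrac14 .$$

By Proposition 4.1, every candidate has memory at most $n^{1/4+O(\gamma)}M$.

*Fit.* Normalize $\|A\|_F=1$, and let $P,Q$ attain $\Gamma=\Gamma(A,M)$. If one of their ranks is at most $n^{-3/4}M$, step 2 achieves fit at least $\Gamma$. If $\Gamma\le\sigma$, the bound to be proved is trivial. Otherwise, consider the run with $K_1=\operatorname{rank}P$, $K_2=\operatorname{rank}Q$, and $\Gamma-\sigma\le\lambda\le\Gamma$.

Put $\Phi_j=\operatorname{tr}(A^{\mathsf T}(Y_j+\lambda I)^{-1}A)\in[0,1/\lambda]$ and $E_j=P_j-Y_j$. Since $0\preceq Y_j\preceq I$, we have $\|E_j\|_2\le1$. The resolvent identity gives

$$\Phi_{j+1}=\Phi_j-\sigma^4\operatorname{tr}(B_j^{\mathsf T}E_jB_j)+\sigma^8\operatorname{tr}\big(B_j^{\mathsf T}E_j(Y_{j+1}+\lambda I)^{-1}E_jB_j\big).$$

The last trace is at most $\lambda^{-3}$. Summing over $j$ and using $\lambda\ge\sigma$, we find a $j<J$ with

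$$\operatorname{tr}(B_j^{\mathsf T}E_jB_j)\le\frac1{\lambda\sigma^4J}+\frac{\sigma^4}{\lambda^3}\le2\sigma .$$

Write $Y=Y_j$ and $B=B_j$. We use twice the scalar inequality

$$\frac{y}{(y+\lambda)^2}\le\frac1{4\lambda}\qquad(y\ge0).\tag{4.1}$$

First, Proposition 4.1 and $\|B\|_F\le1/\lambda$ give

$$\|PB\|_F^2\le\|P_jB\|_F^2+\sigma\le\operatorname{tr}(B^{\mathsf T}YB)+3\sigma\le\frac1{4\lambda}+3\sigma .$$

Second, $Y$ is a nonnegative combination of the $P_l$ with total weight at most one. With $b=\max_{l<J}\|P_lAQ\|_F$, (4.1) gives

$$\|YBQ\|_F^2\le\frac{\operatorname{tr}(QA^{\mathsf T}YAQ)}{4\lambda}\le\frac{b^2}{4\lambda}.$$

Now $A=YB+\lambda B$, so

$$\sqrt\lambda\le\|PAQ\|_F\le\|YBQ\|_F+\lambda\|PB\|_F\le\frac b{2\sqrt\lambda}+\frac{\sqrt\lambda}2+\sqrt{3\sigma}.$$

Hence $b\ge\lambda-2\sqrt{3\sigma}\ge\Gamma-5\sqrt\sigma$. For the index $l$ attaining $b$, Proposition 4.1 applied to $(P_lA)^{\mathsf T}$ yields

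$$\|P_lAQ_l\|_F^2\ge b^2-\sigma^3\ge\Gamma^2-11\sqrt\sigma\ge\Gamma^2-n^{-\gamma/13}.$$

Taking $\gamma$ to be a small absolute multiple of $\zeta$ completes the proof. ∎

### 4.3. Clustering one side

It remains to prove Proposition 4.1. Put $\varepsilon=1/\lceil n^\gamma\rceil$, and let $\eta\ge0$.

#### 4.3.1. Finding one subspace

The first lemma is an analogue, for vectors, of passing to a subgraph of large minimum degree.

**Lemma 4.2.** *Let $k\ge1$ and $\tau>0$. Suppose that more than $k\tau/\varepsilon^6$ vectors of norm at most 1 lie within distance $\eta$ of a subspace $L$ with $\dim L\le k$. Then they contain a nonempty subfamily $\mathcal S$ such that*

$$x\in\mathcal S,\quad\|v\|=1,\quad v^{\mathsf T}x>\eta+2\varepsilon\qquad\Longrightarrow\qquad\sum_{y\in\mathcal S}(v^{\mathsf T}y)^2\ge\tau.\tag{4.2}$$

*Proof.* Otherwise we can remove violating vectors one at a time until none is left. This gives an ordering $x_1,\dots,x_s$ and unit vectors $v_j$ with

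$$v_j^{\mathsf T}x_j>\eta+2\varepsilon,\qquad v_j^{\mathsf T}C_jv_j<\varepsilon^2,\qquad\text{where }C_j=\frac{\varepsilon^2}\tau\sum_{l\ge j}x_lx_l^{\mathsf T}.$$

Put $z_j=(I+C_j)^{-1}x_j$. The Sherman–Morrison formula gives

$$(I+C_{j+1})^{-1}-(I+C_j)^{-1}\succeq(\varepsilon^2/\tau)\,z_jz_j^{\mathsf T}.$$

Summing over $j$ and taking the trace against $P_L$, we get $\sum_j\|P_Lz_j\|^2\le k\tau/\varepsilon^2<s\varepsilon^4$. Fix a $j$ with $\|P_Lz_j\|<\varepsilon^2$, and drop the index. Then

$$\|z\|^2+z^{\mathsf T}Cz=z^{\mathsf T}x\le\min(1,\ \varepsilon^2+\eta\|z\|).$$

Thus $\|z\|\le\eta+\varepsilon$ and $z^{\mathsf T}Cz\le1$. By the Cauchy–Schwarz inequality, $v^{\mathsf T}x=v^{\mathsf T}z+v^{\mathsf T}Cz\le\eta+2\varepsilon$, a contradiction. ∎

In the next two lemmas, $\mathcal X$ is a family of at most $n$ vectors with $\eta+2\varepsilon<\|x\|\le1$, and $\delta>0$ and $1\le R\le n^2$ are given. A subspace $H$ *covers* $x$ if $\operatorname{dist}(x,H)\le\eta+2\varepsilon$. It is *dense* if $1\le\dim H\le R$ and it covers at least $\frac\delta2\dim H$ members of $\mathcal X$. For weights $w:\mathcal X\to[0,1]$, write $w(\mathcal T)=\sum_{x\in\mathcal T}w(x)$ and $|w|=w(\mathcal X)$.

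**Lemma 4.3.** *Given $w$, put $D=\max(\delta,|w|/R)$. In polynomially many operations one can compute either a dense subspace or unit vectors $v_x$, $x\in\mathcal X$, with*

$$v_x^{\mathsf T}x>\eta+2\varepsilon,\qquad\sum_xw(x)v_xv_x^{\mathsf T}\preceq\varepsilon^{-3}D\,I.\tag{4.3}$$

*Proof.* Start with $\mathcal T=\mathcal X$. Let $H$ be spanned by the eigenvectors of $\sum_{x\in\mathcal T}w(x)xx^{\mathsf T}$ with eigenvalues greater than $D$. Then $\dim H\le w(\mathcal T)/D\le R$.

Let $\mathcal T'$ be the members of $\mathcal T$ covered by $H$. For $x\in\mathcal T\setminus\mathcal T'$, let $v_x$ be the normalization of $(I-P_H)x$. These vectors satisfy the first condition in (4.3), and their contribution to the sum is at most $\varepsilon^{-2}D\,I$.

If $H=\{0\}$, then $\mathcal T'$ is empty and we stop. If $H\ne\{0\}$ and $w(\mathcal T')\ge w(\mathcal T)/2$, then $|\mathcal T'|\ge\frac D2\dim H$, so $H$ is dense. Otherwise we repeat with $\mathcal T'$ in place of $\mathcal T$.

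The weight is at least halved at each repetition, and $H\neq\{0\}$ requires $w(\mathcal T)>|w|/R$. There are thus at most $\log_2R+2\le1/\varepsilon$ rounds, which gives (4.3). ∎

**Lemma 4.4.** *Let $\sum_{x\in\mathcal X}xx^{\mathsf T}\preceq\Delta I$, and let $0<\theta<1$ and $k\ge1$ satisfy $R^\theta\ge k\varepsilon^{-8}$. There is a search with $n^{O(1/\gamma)}$ operations that finds a dense subspace whenever more than*

$$\varepsilon^{-10}k\,\delta^{1-\theta}\Delta^\theta\tag{4.4}$$

*members of $\mathcal X$ lie within distance $\eta$ of some subspace $L$ with $\dim L\le k$.*

*Proof.* We search a forest of weight functions to depth $\lceil1/\gamma\rceil+1$. The roots are the indicators of single members of $\mathcal X$. At a node $w$, apply Lemma 4.3 and stop if it gives a dense subspace. Otherwise define the children of $w$ by

$$w'(y)=\varepsilon^3\delta^{-1}\sum_xw(x)(v_x^{\mathsf T}y)^2\qquad\text{if }|w|\le\delta R,\tag{4.5}$$

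$$w'(y)=w(y)(v_x^{\mathsf T}v_y)^2,\ \text{ one child for each }x\in\mathcal X,\qquad\text{if }|w|>\delta R.\tag{4.6}$$

By (4.3), the new weights lie in $[0,1]$.

Suppose that $L$ exists but the search fails. Take $\mathcal S$ from Lemma 4.2 with $\tau=\varepsilon^{-4}\delta^{1-\theta}\Delta^\theta$, and put $\Psi(w)=w(\mathcal S)/|w|^\theta$. Some root has $\Psi=1$, and always $\Psi(w)\le|w|^{1-\theta}\le n$. For a contradiction, it suffices to show that every node with $w(\mathcal S)>0$ has a child with $\Psi(w')\ge\Psi(w)/\varepsilon$.

In case (4.5), we have $|w'|\le|w|\Delta/\delta$, while (4.2) gives $w'(\mathcal S)\ge\varepsilon^3w(\mathcal S)\tau/\delta$. The claim follows from the choice of $\tau$.

In case (4.6), every child has $|w'|\le\varepsilon^{-3}|w|/R$ by (4.3). For $x\in\mathcal S$ we have $\|P_Lv_x\|\ge v_x^{\mathsf T}x-\eta>\varepsilon$. With $N=\sum_{x\in\mathcal S}w(x)v_xv_x^{\mathsf T}$, it follows that

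$$\sum_{x,y\in\mathcal S}w(x)w(y)(v_x^{\mathsf T}v_y)^2=\|N\|_F^2\ge\frac{(\operatorname{tr}P_LN)^2}k\ge\frac{\varepsilon^4w(\mathcal S)^2}k .$$

Some child therefore has $w'(\mathcal S)\ge\varepsilon^4w(\mathcal S)/k$. For this child, $\Psi(w')/\Psi(w)\ge\varepsilon^7R^\theta/k\ge1/\varepsilon$. ∎

#### 4.3.2. Covering all rows

**Lemma 4.5.** *Let $B$ be as in Proposition 4.1, and let $1\le k\le2n$ and $c\ge1$. Put*

$$\bar k=k\varepsilon^{-8},\quad\bar c=c\varepsilon^{-4},\quad G=\min(\bar c,n^{1/4}),\quad R=G\bar k,\quad T=\bar c^{\,\log R/\log G}.$$

*In $n^{O(1/\gamma)}$ operations one can compute a list $\mathcal H$ of $O((T/R)\log n)$ subspaces, each of dimension at most $3R$, with the following property. For any list $\mathcal L$ of at most $c$ subspaces of dimension at most $k$, the rows $b$ of $B$ with*

$$\operatorname{dist}(b,\mathcal H)>\operatorname{dist}(b,\mathcal L)+3\varepsilon\|b\|\tag{4.7}$$

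*have total squared norm at most $3\varepsilon\|B\|_F^2$.*

*Proof.* Note that $T\ge R$. Put the zero subspace in $\mathcal H$, and ignore rows with $\|b\|^2\le\varepsilon\|B\|_F^2/n$. Split the other rows into $O(\log n)$ groups, in each of which the squared norms differ by at most a factor 2.

Consider a group of $m_0$ rows, normalized to unit vectors $x$. Set

$$\Delta=m_0/R,\qquad\delta=m_0/T,\qquad\theta=\log\bar k/\log R .$$

Then $R^\theta=\bar k$ and $T^{1-\theta}=\bar c$, so the threshold (4.4) equals $\varepsilon^2m_0/c$.

Let $H_0$ be spanned by the eigenvectors of $\sum xx^{\mathsf T}$ with eigenvalues greater than $\Delta$. Then $\dim H_0\le R$. Project all the vectors onto $H_0^\perp$, after which $\sum xx^{\mathsf T}\preceq\Delta I$.

For $\eta=\varepsilon,2\varepsilon,\dots,1$ in turn, first delete the remaining vectors of norm at most $\eta+2\varepsilon$. Then, as long as the search of Lemma 4.4 returns a dense subspace, record it and delete the vectors that it covers.

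The recorded dimensions sum to at most $2m_0/\delta=2T$. Collect the recorded subspaces into at most $2T/R+1$ bundles, each of total dimension at most $2R$. Add to $\mathcal H$ the space $H_0$ and, for each bundle, the span of the bundle and $H_0$.

At the end of level $\eta$, at most $\varepsilon^2m_0/c$ remaining vectors are within $\eta$ of the projection of any one member of $\mathcal L$. Now take an original unit vector $x$, and let $\eta$ be the first level with $\operatorname{dist}(x,\mathcal L)\le\eta$. If $x$ is deleted by the end of that level, then

$$\operatorname{dist}(x,\mathcal H)\le\eta+2\varepsilon\le\operatorname{dist}(x,\mathcal L)+3\varepsilon .$$

Summing over the $1/\varepsilon$ levels and the members of $\mathcal L$, at most $\varepsilon m_0$ rows of the group satisfy (4.7). They carry at most a fraction $2\varepsilon$ of its squared norm. The ignored rows add at most $\varepsilon\|B\|_F^2$. ∎

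*Proof of Proposition* 4.1. *Construction.* Let $k_0=\lceil M/n\rceil\le K$. For each $k\in\{2k_0,4k_0,8k_0,\dots\}$ with $k\le2K$, compute the list $\mathcal H_k$ of Lemma 4.5 with $c=4K/k$. Denote its parameters by $R_k$ and $T_k$.

Assign to each row $b$ one of these values $k(b)$, so as to minimize

$$\sum_b\operatorname{dist}(b,\mathcal H_{k(b)})^2\qquad\text{subject to}\qquad\sum_bk(b)\le6M.\tag{4.8}$$

The costs are polynomially bounded integers, so dynamic programming solves (4.8). Send each row to a nearest subspace in its list, and let the rows sent to one subspace form a cluster. For a cluster of $m_i$ rows belonging to $\mathcal H_k$, use the leading $\min(m_i,\lfloor3R_k\rfloor)$ left singular vectors of its block. This defines $P'$, and $\|B-P'B\|_F^2$ is at most the minimum in (4.8).

*Size and rank.* Since $R_k\le n^{1/4}\varepsilon^{-8}k$, we have $\operatorname{size}P'\le18n^{1/4}\varepsilon^{-8}M$. Also $\operatorname{rank}P'\le O(\log n)\sum_kT_k$, and

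$$T_k=\bar c\,\bar k\,(\bar c/G)^{\log\bar k/\log G},\qquad\bar c\,\bar k=4\varepsilon^{-12}K .$$

The last factor in $T_k$ is 1 if $G=\bar c$. Otherwise $G=n^{1/4}$, and with $\kappa=\log_nk\ge\mu$ its logarithm to base $n$ is

$$4\kappa\,(\log_nK-\kappa-\tfrac14)+O(\gamma)\le\phi(K)+O(\gamma).$$

This proves the bounds on size and rank.

*Accuracy.* Let $P$ have size at most $M$ and rank at most $K$. The rows of $PB$ in cluster $i$ span a subspace $L_i$ of dimension at most $k_i$. The squared distances from the rows of $B$ to their subspaces sum to at most $\|B-PB\|_F^2$.

If $k_i\ge k_0$, put the cluster in the class $k$ with $k/2\le k_i<k$. Merge the other clusters into groups of total rank less than $2k_0$, all but one of which have total rank at least $k_0$. Put these groups in class $2k_0$, each with the sum of its subspaces.

Class $k$ now has at most $2K/k+1\le4K/k$ subspaces of dimension at most $k$. Assigning each row its class costs at most $2M+2k_0n\le6M$, so this assignment is feasible in (4.8).

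Apply Lemma 4.5 to each of the $O(\log n)$ classes. For a row that does not satisfy (4.7), the squared distance grows by at most $6\varepsilon\|b\|^2$. For any other row it grows by at most $\|b\|^2$. Hence

$$\|B-P'B\|_F^2\le\|B-PB\|_F^2+O(\varepsilon\log n)\|B\|_F^2 .$$

For large $n$ the last term is at most $n^{-\gamma/2}\|B\|_F^2$, and the Pythagorean theorem gives the claim. ∎

## 5. Related work

Savas and Dhillon [15, 16] introduced the format studied here and compared it with the truncated SVD by memory usage. Their error bounds take the partition and the ranks as given. For a fixed partition and a closely related format with an additional block diagonal term, Amsel et al. [1] show that SVDs of the block rows and block columns give at most twice the optimal squared error. Theorem 1.3 has the same factor, up to an additive term, because $1-\Gamma^2\le2(1-\Gamma)$. It competes with every partition, at the price of more memory. We know of no earlier approximation guarantee beyond the baseline, and of no earlier hardness factor, for the total memory of this format.

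Clustering one side of a matrix is a form of projective clustering. Covering points by few lines is already NP-hard [13]. Algorithms such as those of [6, 9] are efficient when the dimension of the subspaces is small, and in [6] their number as well. Here both may be powers of $n$. Shamrai [17] studies error-controlled grouping of matrices for joint SVD compression. The obstruction in Theorem 1.2 is of a different, two-sided kind, since Proposition 4.1 loses almost no accuracy on one side.

Several of our tools come from elsewhere.

- Proposition 2.1 is the reduction of [11], with the analysis of [14] and the hardness theorem of [8, 12]. We do not claim it as new. Bhangale and Khot [3] use the 2-to-2 games theorem in a similar way to remove the Unique Games Conjecture from other results.
- The search in section 4.3 follows the log-density method of Bhaskara et al. [4], in the form that Chlamtáč, Dinitz, and Makarychev [5] developed for Minimum $k$-Union, where the exponent is also $1/4$. Steps (4.5) and (4.6) are versions for real vectors of their backbone and hair steps. Lemma 4.2 plays the role of their pruning argument.
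- The use of hypergraphs with large edges for a matching lower bound also comes from [5]. The planted model is the one analyzed in [7].
- The loop in Algorithm 1 is a Frank–Wolfe iteration [10], applied to a resolvent potential of the kind used in [2].

## 6. Conclusions

Clustering can reduce the memory of a low rank approximation by a factor of order $\sqrt n$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time choice of partitions, ranks, and bases secures a polynomial part of this saving on all graphs at equal accuracy. This remains true if the fit may fall from $\Gamma$ to $\Gamma^p$ for any fixed $p<2$. At fit $\Gamma^2-o(1)$, a polynomial time algorithm in exact arithmetic comes within $n^{1/4+\zeta}$ of the memory budget, and under Hypothesis 2.2 the exponent $1/4$ cannot be lowered.

These are worst-case statements for a densely stored core, and they do not conflict with the savings observed on real networks in [16]. They show that a guarantee of such savings must use properties of the data beyond the existence of a good clustered approximation. We have not determined the best attainable fit at each individual value of $\Gamma$, or whether Theorem 1.4 follows from a worst-case assumption.

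## References

[1] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco, and D. Persson, *Quasi-optimal hierarchically semi-separable matrix approximation*, arXiv:2505.16937, 2025.

[2] J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012), pp. 1704–1721.

[3] A. Bhangale and S. Khot, *UG-hardness to NP-hardness by losing half*, in Proceedings of the 34th Computational Complexity Conference, 2019.

[4] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan, *Detecting high log-densities: An $O(n^{1/4})$ approximation for densest $k$-subgraph*, in Proceedings of the 42nd ACM Symposium on Theory of Computing, 2010.

[5] E. Chlamtáč, M. Dinitz, and Y. Makarychev, *Minimizing the union: Tight approximations for small set bipartite vertex expansion*, in Proceedings of the 28th ACM-SIAM Symposium on Discrete Algorithms, 2017; arXiv:1611.07866.

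[6] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, *Matrix approximation and projective clustering via volume sampling*, Theory Comput., 2 (2006), pp. 225–247.

[7] A. Dhawan, C. Mao, and A. S. Wein, *Detection of dense subhypergraphs by low-degree polynomials*, Random Structures Algorithms, 66 (2025); arXiv:2304.08135.

[8] I. Dinur, S. Khot, G. Kindler, D. Minzer, and M. Safra, *Towards a proof of the 2-to-1 games conjecture?*, in Proceedings of the 50th ACM Symposium on Theory of Computing, 2018.

[9] D. Feldman and M. Langberg, *A unified framework for approximating and clustering data*, in Proceedings of the 43rd ACM Symposium on Theory of Computing, 2011; arXiv:1106.1379.

[10] M. Frank and P. Wolfe, *An algorithm for quadratic programming*, Naval Res. Logist. Quart., 3 (1956), pp. 95–110.

[11] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, *Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?*, SIAM J. Comput., 37 (2007), pp. 319–357.

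[12] S. Khot, D. Minzer, and M. Safra, *Pseudorandom sets in Grassmann graph have near-perfect expansion*, Ann. of Math. (2), 198 (2023), pp. 1–92.

[13] N. Megiddo and A. Tamir, *On the complexity of locating linear facilities in the plane*, Oper. Res. Lett., 1 (1982), pp. 194–197.

[14] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, *Noise stability of functions with low influences: Invariance and optimality*, Ann. of Math. (2), 171 (2010), pp. 295–341.

[15] B. Savas and I. S. Dhillon, *Clustered low rank approximation of graphs in information science applications*, in Proceedings of the 11th SIAM International Conference on Data Mining, 2011, pp. 164–175.

[16] B. Savas and I. S. Dhillon, *Clustered matrix approximation*, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 1531–1555.

[17] M. Shamrai, *Concatenated matrix SVD: Compression bounds, incremental approximation, and error-constrained clustering*, arXiv:2601.11626, 2026.
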